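# Deterministic $(1+\varepsilon)$-tight influence bounds in linear threshold models: nearly linear time for short cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

We give deterministic upper and lower bounds on the influence of a seed set in a linear threshold model whose ratio is at most $1+\varepsilon$. On a network of size $m$, they are computed in time $m\log m\cdot(\tau/\varepsilon)^{O(1)}$, where $\tau$ controls the duration of a cascade and never exceeds the number of vertices. For fixed $\varepsilon$, this is nearly linear if either the outgoing or the incoming weight sums are bounded away from one, with no restriction on degrees. Khim, Jog, and Loh obtained a constant-factor gap under the first of these conditions. Our main theorem evaluates the $\ell$th of their path-sum lower bounds to relative error $\varepsilon$, in time nearly linear in $m$ and polynomial in $\ell$. General path-counting algorithms are exponential in $\ell$. We also show that, in every linear threshold model, paths of length $O((r/\varepsilon)\log(3/\varepsilon))$ capture the maximum influence up to a factor $1-\varepsilon$, where $r$ is the optimal influence per seed. This yields a deterministic $(1-\frac1e-\varepsilon)$-approximation of the true maximum influence in time $m\cdot(r\log m/\varepsilon)^{O(1)}$.

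## 1 Introduction

Contagion models describe how a disease, a product, or a piece of news travels through a network. The basic quantity is the influence of a seed set, the expected number of vertices it eventually infects. Kempe et al. [10] showed that influence is submodular in the linear threshold and independent cascade models, so a greedy algorithm approximately maximizes it. However, exact evaluation is #P-hard, already in the linear threshold model [6].

One response is to sample. Reverse sampling [4] has recently led to randomized maximization algorithms whose running time is nearly linear for every budget [18, 20], and Sadeh et al. [17] bound the required number of simulations in terms of the number of diffusion steps. These guarantees hold only with some probability.

A second response is to compute bounds that always hold. For independent cascade models, such bounds have been derived from hazard matrices [13] and nonbacktracking walks [1]. For linear threshold models, Goyal et al. [9] enumerate paths with heuristic pruning. Khim, Jog, and Loh [11] give an upper bound $UB$ that sums over walks, and submodular lower bounds $LB_\ell$ that sum over paths of length at most $\ell$. If all outgoing weight sums are at most $\lambda<1$, they prove $UB/LB_2\le 1/(1-\lambda^2)$. They point to explicit formulas for $\ell\le7$, and their greedy guarantee is relative to the maximum of $LB_\ell$.

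Closing this gap requires long paths. General approximate path counting takes time exponential in $\ell$, both deterministically [2, 3, 14] and in the newest randomized algorithms [12, 16]. This raises the question of whether one can handle long paths deterministically while keeping the linear dependence on the network size that makes the bounds of [11] useful.

We show that one can, with three results for linear threshold models:

1. The bound $LB_\ell$ can be evaluated to relative error $\varepsilon$ in time $m\log m\cdot(\ell/\varepsilon)^{O(1)}$. Under the hypothesis of [11], the gap therefore drops to $1+\varepsilon$, at a cost nearly linear in $m$ and polynomial in $1/\varepsilon$ and $1/(1-\lambda)$. The same holds with highly infectious vertices, provided the incoming weight sums are at most $\lambda$.
2. After maximization, the gap is controlled by the optimal influence per seed, with no further condition on the weights.
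3. All marginal gains can be estimated together. This gives a deterministic greedy algorithm that runs in nearly linear time when the optimal influence per seed is polylogarithmic.

We know of no earlier deterministic algorithms with these running times.

Our method is a dynamic program that stores a few weighted sets at each vertex, in the spirit of representative weight functions [14]. We shorten these lists using the greedy form of Maurey's lemma, or kernel herding [7], combined with merge-and-reduce [5]. Closest in technique is the work of Yin and Zhang [19] on deterministic counting without degree bounds. They also compress lists with respect to the histories of a Markov chain that may revisit vertices, and we do not claim that idea. Our contribution is to make the compression local, so that its cost per edge is essentially independent of the network size, while retaining a relative error at every vertex.

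Section 2 fixes the models and notation. Section 3 states the bounds for linear threshold models, and Section 4 records their consequences for triggering models. Section 5 treats influence maximization, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph without loops, with $n=|V|\ge2$, $m=|V|+|E|$, and nonnegative weight matrix $B=(b_{uv})$. We write $\bar A=V\setminus A$. A *path* is a walk without repeated vertices. The weight $\omega(\gamma)$ of a walk is the product of its edge weights.

### 2.1 Linear threshold models

In a linear threshold model, every column sum of $B$ is at most one. We use the live-edge description of Kempe et al. [10]. Independently, each vertex $v$ selects at most one incoming edge, choosing $(u,v)$ with probability $b_{uv}$. The influence $\mathcal I(A)$ is the expected number of vertices reachable from $A$ along selected edges.

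An *$A$-path* is a path whose first vertex, and no other, lies in $A$. Following [11], let $LB_\ell(A)$ be the total weight of the $A$-paths of length at most $\ell$. Let $R_z$ consist of $z$ and the vertices met by following selected edges backward from $z$ for at most $\ell$ steps. At most one live $A$-path ends at $z$, so

$$LB_\ell(A)=\sum_{z\in V}\mathbb P(R_z\cap A\ne\emptyset),\qquad |R_z|\le \ell+1. \tag{1}$$

Thus $LB_\ell$ is monotone and submodular, and $\mathcal I=LB_{n-1}$.

### 2.2 Triggering models

In a triggering model, each vertex $v$ independently selects a set $T_v$ of in-neighbors, and becomes infected when a member of $T_v$ does. Here $b_{uv}=\mathbb P(u\in T_v)$. The independent cascade model is the case in which the events $\{u\in T_v\}$ are all independent.

### 2.3 Notation

For a walk $\gamma$, let $|\gamma|$ be its length, $e(\gamma)$ its last vertex, and $\gamma^-$ the set of vertices in all positions but the last. We identify a path with its vertex set when convenient. Throughout, $\ell\ge1$, $L=\ell+1$, and $\varepsilon\in(0,1)$. Running times count arithmetic operations and comparisons, and all $O(1)$ exponents are absolute constants.

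## 3 Influence bounds for linear threshold models

### 3.1 Evaluating the lower bounds

Given rewards $c:V\to[0,\infty)$, define

$$\beta_\ell(s)=\sum_{\text{paths }\gamma\text{ from }s,\ |\gamma|\le\ell}\omega(\gamma)\,c(e(\gamma)).$$

Our main result is the following.

**Theorem 1.** *For every linear threshold model and all nonnegative rewards, a deterministic algorithm computes numbers $\hat\beta(s)$ satisfying*

$$|\hat\beta(s)-\beta_\ell(s)|\le\varepsilon\,\beta_\ell(s)\qquad\text{for all }s\in V,$$

*in total time $m\log m\cdot(\ell/\varepsilon)^{O(1)}$. In particular, for any given $A$, the value $LB_\ell(A)$ can be computed to relative error $\varepsilon$ in this time.*

The second assertion follows from the first by taking $c\equiv1$, deleting the edges into $A$, and summing over $s\in A$.

**Remark:** Taking $c$ to be the indicator of a vertex $z$ gives the probability that $s$ infects $z$ within $\ell$ steps. The error is relative even when this probability is exponentially small.

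### 3.2 Closeness of bounds

For $\emptyset\ne A\subsetneq V$, let $\chi_A$ be the largest influence of a single vertex in the model with matrix $B_{\bar A\bar A}$. Let $\lambda_{\rm out}$ and $\lambda_{\rm in}$ be the largest row sum and the largest column sum of this matrix. Put

$$\tau=\min\Big\{\chi_A,\ \frac{\log_2 n}{1-\lambda_{\rm in}}\Big\},$$

where the second entry is infinite if $\lambda_{\rm in}=1$. We always have $1\le\tau\le n$. If $\lambda_{\rm out}<1$, summing over walks gives $\tau\le\chi_A\le1/(1-\lambda_{\rm out})$.

**Theorem 2.** *In every linear threshold model,*

$$\mathcal I(A)-LB_\ell(A)\le\min\Big\{\big(1-\tfrac1{\chi_A}\big)^{\ell}\big(\mathcal I(A)-|A|\big),\ n\lambda_{\rm in}^{\ell}\Big\}. \tag{2}$$

*Moreover, a deterministic algorithm that is not given $\tau$ computes bounds*

$$\underline{\mathcal I}(A)\le\mathcal I(A)\le\overline{\mathcal I}(A)\le(1+\varepsilon)\,\underline{\mathcal I}(A)$$

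*in time $m\log m\cdot(\tau/\varepsilon)^{O(1)}$.*

Theorem 3 of [11] assumes $\lambda_{\rm out}<1$. The next example lies outside that regime.

**Example:** Take a complete ternary tree of depth $h$, with edges of weight $1/2$ directed away from the root. Attach to each tree vertex $x$ a new vertex $x'$, with $b_{xx'}=3/4$ and $b_{x'x}=1/4$. Let $A$ consist of the root. Then $\mathcal I(A)=\Theta((3/2)^h)$, whereas $LB_\ell(A)=O((3/2)^\ell)$. Each two-cycle outside $A$ inflates the walk sum by a factor $16/13$, so $UB\ge(24/13)^h$. For fixed $\ell$, both bounds of [11] therefore miss the influence by a power of $n$. Since $\lambda_{\rm in}=3/4$, Theorem 2 gives a gap of $1+\varepsilon$ in nearly linear time.

## 4 Influence bounds for triggering models

The upper bound for triggering models in [11] depends on the model only through $B$. When the column sums are at most one, standard comparisons turn Theorem 2 into a nearly optimal bound of this kind. Below, subscripts indicate the matrix to which Theorem 2 is applied.

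**Corollary 1.** *Suppose the column sums of $B$ are at most one. In every triggering model with marginals $B$, the influence of $A$ is at most $\overline{\mathcal I}_B(A)$. Every upper bound valid for all such models is at least $\overline{\mathcal I}_B(A)/(1+\varepsilon)$. In the independent cascade model, the influence is also at least $\underline{\mathcal I}_{(1-1/e)B}(A)$.*

## 5 Maximizing influence

We return to linear threshold models. For a budget $1\le k\le n$, let

$$OPT_k=\max_{|A|\le k}\mathcal I(A),\qquad r=OPT_k/k.$$

### 5.1 Submodular maximization

A particular seed set may obtain most of its influence through long paths. The optimal value, however, is nearly attained through short ones.

**Theorem 3.** *In every linear threshold model, if $\ell+1\ge\frac{12r}{\varepsilon}\ln\frac3\varepsilon$, then*

$$\max_{|A|\le k}LB_\ell(A)\ge(1-\varepsilon)\,OPT_k.$$

Linear dependence on $r$ is necessary. Indeed, on $k$ disjoint paths with $r$ vertices each and unit weights, every $k$-set has $LB_\ell\le k(\ell+1)$.

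The proof adds a few random seeds. Eckles et al. [8] use a similar device to truncate explorations at size $n\log(1/\varepsilon)/(\varepsilon k)$. Sampling in proportion to infection probabilities lets us replace $n$ by $OPT_k$.

### 5.2 Greedy algorithms

Running the greedy algorithm [15] with Theorem 1 as a black box would take $nk$ evaluations. We instead estimate all marginal gains together and add seeds in batches.

**Theorem 4.** *For every linear threshold model and every $k$, a deterministic algorithm that is not given $r$ returns a set $S$ with $|S|\le k$ and*

$$\mathcal I(S)\ge\Big(1-\frac1e-\varepsilon\Big)OPT_k$$

*in time $m\cdot(r\log m/\varepsilon)^{O(1)}$.*

If the row sums of $B$ are at most $\lambda<1$, then $r\le1/(1-\lambda)$. For fixed $\lambda$ and $\varepsilon$, the algorithm is then nearly linear for every budget. Unlike Theorem 7 of [11], the guarantee compares the output with the true optimum.

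## 6 Discussion

We have closed the gap between deterministic upper and lower bounds in linear threshold models, with a cost per edge that depends polynomially on the duration of the cascade. The exponents are large and unoptimized, and we have not tested the algorithms experimentally. Our time bounds are nearly linear only when $1/\varepsilon$ and the relevant parameter ($\ell$, $\tau$, or $r$) are polylogarithmic. It would be interesting to remove this restriction. We also do not obtain a $(1+\varepsilon)$ gap for independent cascade or general triggering models, in which several live paths can reach the same vertex.

## A Proof of Theorem 1

For use in Appendix C, we describe the algorithm for any nonnegative matrix $W$ such that $W$ or $W^T$ has column sums at most one. Every entry of every power of $W$ is then at most one. Walks and weights refer to $W$.

### A.1 Walks that avoid a small set

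**Lemma 1.** *Let $\zeta\in(0,1)$. After preprocessing in time $m\log m\cdot(L/\zeta)^{O(1)}$, the following query takes time $\log m\cdot(L/\zeta)^{O(1)}$. Given $u$, $v$, $1\le t\le\ell$, and a set $Y$ with $|Y|\le2L$, return within $\zeta$ the total weight of the length-$t$ walks from $u$ to $v$ that have no interior vertex in $Y$.*

*Proof.* Reversing walks if necessary, assume that the column sums are at most one. Let $\tilde W_0=I$, and obtain $\tilde W_t$ from $\tilde W_{t-1}W$ by deleting the entries smaller than $\kappa$. By induction,

$$0\le W^t-\tilde W_t\le t\kappa\quad\text{entrywise}. \tag{3}$$

Each column of $\tilde W_t$ has at most $1/\kappa$ nonzero entries, so these tables take time $O(mL\kappa^{-1}\log m)$ to build.

For a query, consider matrices indexed by $(Y\cup\{u,v\})\times\{0,\dots,\ell\}$, of dimension $d=O(L^2)$. For $i<i'$, let $P_{(y,i),(y',i')}=W^{i'-i}(y,y')$, and let $Q_{(y,i),(y',i')}$ be the part of this walk sum with no interior vertex in $Y$. All other entries are zero. Let $\Pi$ project onto the indices whose vertex lies in $Y$.

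Splitting a walk at its first interior visit to $Y$ gives $P=Q+Q\Pi P$. Hence

$$Q=P(I+\Pi P)^{-1},\qquad (I+\Pi P)^{-1}=I-\Pi Q.$$

The entries of $P$ and $Q$ lie in $[0,1]$, so $\|P\|\le d$ and $\|(I+\Pi P)^{-1}\|\le2d$. Substituting the tables changes $P$ by at most $dL\kappa$ in norm. If $dL\kappa\le1/(4d)$, this changes the formula for $Q$ by $O(d^4L\kappa)$. Choose $\kappa$ accordingly. ∎

### A.2 Compression

A *list* is a nonnegative measure $\mu$ on vertex sets of size at most $L$. We write $|\mu|$ for its total mass, $\mu[Y]$ for the mass of the sets disjoint from $Y$, and $\mu\langle u\rangle$ for the mass of the sets containing $u$.

**Lemma 2.** *Let $v\in H\subseteq V$ and $\delta\in(0,1)$. Let $\nu$ be a list with $p$ atoms, each a subset of $H$ containing $v$. Let $\Omega$ be the set of walks of length at most $\ell$ from $H$ to $v$. There is a list $\mu$ supported on $(L|H|/\delta)^{O(1)}$ atoms of $\nu$ such that $|\mu|=|\nu|$ and*

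$$\max_u\big|\mu\langle u\rangle-\nu\langle u\rangle\big|\le\delta|\nu|,\qquad \sum_{\sigma\in\Omega}\omega(\sigma)\big|\mu[\sigma^-]-\nu[\sigma^-]\big|\le\delta|\nu|. \tag{4}$$

*Given the tables of Lemma 1 with $1/\zeta=(L|H|/\delta)^{O(1)}$, it can be found in time $p\log m\cdot(L|H|/\delta)^{O(1)}$.*

*Proof.* Associate with each atom $X$ the vector

$$\phi(X)=\Big(\mathbf 1_X,\ \big(\sqrt{\omega(\sigma)}\,\mathbf 1\{X\cap\sigma^-=\emptyset\}\big)_{\sigma\in\Omega}\Big).$$

The total weight of $\Omega$ is at most $L|H|$, so $\|\phi(X)\|^2\le K^2:=2L|H|$. Set $N=\lceil(3K^2|H|/\delta)^2\rceil$.

We never write these vectors down. The inner product $\langle\phi(X),\phi(X')\rangle$ equals $|X\cap X'|+1$, plus the weight of the walks of lengths $1,\dots,\ell$ from $H\setminus(X\cup X')$ to $v$ with no interior vertex in $X\cup X'$. Lemma 1 evaluates it within $1/N$.

First suppose there are at most $2N$ atoms. Normalize the mass to one, and let $\bar\phi$ be the mean vector. We choose atoms $X_1,\dots,X_N$ in turn. Put $z_i=\sum_{h\le i}(\phi(X_h)-\bar\phi)$. We can evaluate $\langle z_i,\phi(X)\rangle$ within $2i/N\le2$, and we let $X_{i+1}$ minimize the estimate. A minimum is at most an average, so $\langle z_i,\phi(X_{i+1})-\bar\phi\rangle\le4$. Therefore

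$$\|z_{i+1}\|^2\le\|z_i\|^2+8+4K^2\le\|z_i\|^2+8K^2.$$

The uniform measure on the chosen atoms thus has mean within $3K/\sqrt N$ of $\bar\phi$.

In general, place the $p\le2^{|H|}$ distinct atoms at the leaves of a binary tree of depth at most $|H|$. At each internal node, add the two child lists and reduce the sum as above, preserving its mass. Each level has total mass at most $|\nu|$, so the list at the root satisfies

$$\Big\|\sum_X(\mu-\nu)(X)\phi(X)\Big\|\le\frac{3K|H|}{\sqrt N}|\nu|\le\frac{\delta|\nu|}{K}.$$

The first inequality in (4) follows directly, and the second follows by Cauchy–Schwarz. ∎

### A.3 The recursion

We allow general *terminal lists* $c_{j,v}$, for $0\le j\le\ell$, whose sets have size at most $j$. Define

$$\beta_j(s;Y)=\sum_\gamma\omega(\gamma)\,c_{j-|\gamma|,e(\gamma)}[Y\cup\gamma], \tag{5}$$

where $\gamma$ ranges over the paths from $s$ of length at most $j$ that avoid $Y$. Put $\beta_j(s)=\beta_j(s;\emptyset)$. Scalar rewards are the case in which $c_{j,v}$ is a mass $c(v)$ on the empty set.

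Fix $\eta,\delta\in(0,1)$ and set $\mu_{-1,v}=0$. For $j=0,\dots,\ell$ and each $v$, perform three steps.

1. **Extend.** Form $c_{j,v}+\sum_wW_{vw}\mu_{j-1,w}$. Discard the sets containing $v$, and insert $v$ into the others. Call the result $\nu_{j,v}$, and put $M_{j,v}=|\nu_{j,v}|$.
2. **Forget.** Let $H_{j,v}=\{u:\nu_{j,v}\langle u\rangle\ge\eta M_{j,v}\}$. Intersect every set with $H_{j,v}$ and merge duplicates, obtaining $\nu^\circ_{j,v}$.
3. **Compress.** Apply Lemma 2 to $\nu^\circ_{j,v}$, obtaining $\mu_{j,v}$.

If $M_{j,v}=0$, use $H_{j,v}=\{v\}$ and the zero list. We always have $v\in H_{j,v}$ and $|H_{j,v}|\le L/\eta$, and all sets at level $j$ have size at most $j+1$. The running time is $(L/(\eta\delta))^{O(1)}\log m$ per vertex, edge, and terminal atom.

Let $D_{j,v}(Y)=\mu_{j,v}[Y]-\nu_{j,v}[Y]$. Since mass is preserved, $D_{j,v}(\emptyset)=0$. For $v\notin Y$,

$$\mu_{j,v}[Y]=c_{j,v}[Y\cup\{v\}]+\sum_wW_{vw}\,\mu_{j-1,w}[Y\cup\{v\}]+D_{j,v}(Y).$$

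The quantities $\beta_j(v;Y)$ satisfy the same recursion without the last term, and both vanish when $v\in Y$. Unrolling the difference gives

$$\mu_{J,s}[Y]-\beta_J(s;Y)=\sum_\gamma\omega(\gamma)\,D_{J-|\gamma|,e(\gamma)}(Y\cup\gamma^-), \tag{6}$$

summed over the paths from $s$ of length at most $J$ that avoid $Y$.

Define the total error

$$\mathcal E_J(s)=\sum_{\text{paths }\gamma\text{ from }s,\ 1\le|\gamma|\le J}\omega(\gamma)\,\big|D_{J-|\gamma|,e(\gamma)}(\gamma^-)\big|.$$

Let $\Gamma$ be a family of paths from $s$ of length at most $J$, none of which is a prefix of another. Then

$$\sum_{\gamma\in\Gamma}\omega(\gamma)\,\Big|\mu_{J-|\gamma|,e(\gamma)}[\gamma^-]-\beta_{J-|\gamma|}(e(\gamma);\gamma^-)\Big|\le\mathcal E_J(s). \tag{7}$$

Indeed, (6) bounds the term for $\gamma$ by the terms of $\mathcal E_J(s)$ whose paths have $\gamma$ as a prefix. In particular, $|M_{J,s}-\beta_J(s)|\le\mathcal E_J(s)$.

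Finally, let $\gamma$ be a path of length at most $\ell$ ending at $v$, and let $\sigma$ be its suffix starting at its first vertex in $H_{j,v}$. Each forgotten vertex lies in sets of total mass at most $\eta M_{j,v}$. Also, $\gamma^-$ and $\sigma^-$ have the same intersection with $H_{j,v}$. Hence

$$|D_{j,v}(\gamma^-)|\le L\eta M_{j,v}+\big|\mu_{j,v}[\sigma^-]-\nu^\circ_{j,v}[\sigma^-]\big|. \tag{8}$$

### A.4 Relative error

In this subsection, $W$ has column sums at most one and the rewards are scalar.

**Lemma 3.** *For $0\le i\le J\le\ell$,*

$$\sum_{\text{paths }\gamma\text{ from }s,\ |\gamma|=i}\omega(\gamma)\,\beta_{J-i}(e(\gamma))\le L^2\beta_J(s).$$

*Proof.* This is a loop-erasure argument. The left side sums over pairs consisting of a length-$i$ path $\gamma$ from $s$ to some $v$, and a path $\pi$ from $v$ of length at most $J-i$.

Let $x$ be the first vertex of $\gamma$ that lies on $\pi$. Following $\gamma$ up to $x$ and then $\pi$ gives a path $\rho$ of length at most $J$, with the same endpoint as $\pi$. The unused edges form a closed walk $C$ from $x$ through $v$ back to $x$, of length at most $\ell$. Moreover, $\omega(\gamma)\omega(\pi)=\omega(\rho)\omega(C)$.

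Since $i$ is fixed, the triple $(\rho,x,C)$ determines $(\gamma,\pi)$. Given $\rho$, there are at most $L$ choices of $x$. For each, the closed walks have total weight $\sum_{t\le\ell}W^t(x,x)\le L$. ∎

**Lemma 4.** *Take $\eta=\varepsilon/(4L^4)$ and $\delta=\varepsilon\eta/(12L^5)$. Then $\mathcal E_J(s)\le\varepsilon\beta_J(s)$ for all $s$ and $J\le\ell$. Moreover, for all $u$ and $j\le\ell$,*

$$\sum_{v:\,u\in H_{j,v}}M_{j,v}\le\frac{6L}{\eta}\,\beta_j(u). \tag{9}$$

*Proof.* We induct on $J$, noting that $\mathcal E_0=0$. Assume the error bound at all levels $j<J$, so that $M_{j,v}\le2\beta_j(v)$ at these levels.

We first derive (9) for $j<J$. If $u\notin H_{j,v}$, then $\mu_{j,v}\langle u\rangle=0$. Otherwise (4) gives $\mu_{j,v}\langle u\rangle\le(1+\delta/\eta)\,\nu_{j,v}\langle u\rangle$. Put $F_j(u)=\sum_v\nu_{j,v}\langle u\rangle$. The extension step and the column-sum condition give

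$$F_j(u)\le M_{j,u}+\sum_w\mu_{j-1,w}\langle u\rangle\le M_{j,u}+(1+\delta/\eta)F_{j-1}(u).$$

Since $(1+\delta/\eta)^L\le3$, we obtain $F_j(u)\le6L\beta_j(u)$. The definition of $H_{j,v}$ now yields (9).

Next, insert (8) into $\mathcal E_J(s)$. By Lemma 3, the first term of (8) contributes at most

$$2L\eta\sum_{i=1}^J\sum_{|\gamma|=i}\omega(\gamma)\beta_{J-i}(e(\gamma))\le2L^4\eta\,\beta_J(s)=\frac\varepsilon2\beta_J(s).$$

For the second term, split $\gamma$ into a prefix $\gamma'$ from $s$ to $u$ and the suffix $\sigma$ from $u$ to $v$. Fix $i=|\gamma|\ge1$ and $i'=|\gamma'|\le i$, and put $j=J-i$. For fixed $\gamma'$, the sum over $\sigma$ and $v$ is, by (4) and (9), at most

$$\sum_{v:\,u\in H_{j,v}}\delta M_{j,v}\le\frac{6L\delta}{\eta}\beta_{j}(u)\le\frac{6L\delta}{\eta}\beta_{J-i'}(u).$$

Multiply by $\omega(\gamma')$ and sum over $\gamma'$ using Lemma 3. There are at most $L^2$ pairs $(i,i')$, so the total is at most $6L^5(\delta/\eta)\beta_J(s)=\frac\varepsilon2\beta_J(s)$.

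This completes the induction. The derivation of (9) then applies to $j=\ell$ as well. ∎

Theorem 1 follows by taking $W=B$ and $\hat\beta(s)=M_{\ell,s}$. ∎

## B Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $t_j=\mathcal I(A)-LB_j(A)$. For $j\ge1$, split each $A$-path of length at least $j$ after $j$ steps. The prefixes have total weight $t_{j-1}-t_j$, and the continuations of each prefix have total weight at most $\chi_A$. Thus $t_{j-1}\le\chi_A(t_{j-1}-t_j)$, which gives the first bound in (2).

If the live $A$-path to $z$ has length greater than $\ell$, then the first $\ell$ backward steps from $z$ all exist and stay in $\bar A$. This has probability at most $\lambda_{\rm in}^\ell$, which gives the second bound.

We next estimate $\chi_A$. Let $\chi^{(\ell)}=\max_v\beta_\ell(v)$, computed in $B_{\bar A\bar A}$ with unit rewards. Apply the splitting argument to a vertex attaining $\chi_A$, now starting from $j=0$. It gives

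$$\chi_A\ge\chi^{(\ell)}\ge\chi_A\big(1-e^{-L/\chi_A}\big)\ge\tfrac12\min\{\chi_A,L\}.$$

For $L=2,4,8,\dots$, use Theorem 1 to compute $\hat\chi\in[\chi^{(\ell)},2\chi^{(\ell)}]$, and stop when $\hat\chi<L/2$. This happens at the latest when $L>4\chi_A$. On stopping, $\chi_A\le2\hat\chi\le4\chi_A$.

The first bound in (2) now supplies an $\ell=O(\chi_A\log(3/\varepsilon))$ with $\mathcal I(A)\le(1+\varepsilon/4)LB_\ell(A)$. If $\lambda_{\rm in}<1$, the second bound and $LB_\ell(A)\ge1$ supply such an $\ell$ of order $\log(n/\varepsilon)/(1-\lambda_{\rm in})$.

For either choice, compute an estimate $x$ of $LB_\ell(A)$ with relative error $\varepsilon/8$, and return

$$\underline{\mathcal I}(A)=\frac{x}{1+\varepsilon/8},\qquad\overline{\mathcal I}(A)=\frac{(1+\varepsilon/4)\,x}{1-\varepsilon/8}.$$

Their ratio is at most $1+\varepsilon$. Interleaving the two procedures, and stopping when either finishes, gives the stated time. ∎

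*Proof of Corollary 1.* The edges of a path have distinct heads, so the path is live with probability equal to its weight. A union bound over $A$-paths shows that the influence is at most that of the linear threshold model with matrix $B$. That model is itself a triggering model with marginals $B$. This proves the first two assertions.

For the third, fix $v\notin A$ and all trigger sets except $T_v$. Let $X$ be the set infected when $v$ is barred from infection. The final infected set is $X$ if $T_v\cap X=\emptyset$, and is a fixed superset of $X$ otherwise. Put $y=\sum_{u\in X}b_{uv}\le1$. Under independent cascades, $T_v$ meets $X$ with probability at least $1-e^{-y}\ge(1-1/e)y$. Hence switching $v$ to the linear threshold rule with weights $(1-1/e)b_{uv}$ cannot increase the influence. Switch the vertices one at a time. ∎

## C Proofs for influence maximization

We use a standard consequence of submodularity: if $f$ is monotone and submodular with $f(\emptyset)=0$, then $k^{-1}\max_{|A|\le k}f(A)$ is nonincreasing in $k$.

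### C.1 Proof of Theorem 3

Let $O$ be an optimal set of size $k$. By submodularity, some $o\in O$ satisfies $\mathcal I(O)-\mathcal I(O\setminus\{o\})\le r$. Exchanging $o$ for $v\notin O$ cannot improve $O$. Using submodularity again, we get

$$\mathcal I(O\cup\{v\})-\mathcal I(O)\le r.$$

Let $q_v$ be the probability that $O$ infects $v$. For $v\notin O$, let $h_v$ be the total weight of the paths from $v$ that avoid $O$. Condition on one such path $\pi$ being live. Its endpoint is then infected by $O$ exactly when $v$ is.

A live $O$-path to $v$ cannot meet $\pi\setminus\{v\}$, because the backward chain from $v$ would then close a cycle before reaching $O$. So the conditional probability that $v$ is infected is the weight of the $O$-paths to $v$ avoiding $\pi\setminus\{v\}$, which is at most $q_v$. Distinct paths from $v$ to the same endpoint cannot both be live. Therefore

$$(1-q_v)h_v\le\mathcal I(O\cup\{v\})-\mathcal I(O)\le r. \tag{10}$$

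Let $Z$ contain each $v$ independently with probability $\alpha q_v$, where $\alpha=\varepsilon/(3r)$. Then $\mathbb E|Z|=\varepsilon k/3$. Classify the $O$-paths of length greater than $\ell$ by their last $L$ vertices, all of which lie outside $O$.

- Suppose at least $L/2$ of these vertices have $q_v>1/2$. Then $Z$ misses them with probability at most $e^{-\alpha L/4}\le\varepsilon/3$.
- Otherwise, at least $L/2$ of them have $q_v\le1/2$. The $O$-paths through $v$ have total weight at most $q_vh_v$. By (10), all paths of this second kind together have weight at most $\frac2L\sum_v2rq_v=\frac{4r}{L}OPT_k\le\frac\varepsilon3OPT_k$.

If $Z$ meets the last $L$ vertices of a live path, its endpoint is counted by $LB_\ell(O\cup Z)$. Hence

$$\Big(1-\frac{2\varepsilon}3\Big)OPT_k\le\mathbb E\,LB_\ell(O\cup Z)\le\Big(1+\frac\varepsilon3\Big)\max_{|A|\le k}LB_\ell(A),$$

which implies the theorem. ∎

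### C.2 Estimating all marginal gains

We need an additive error bound that also applies to transposed matrices and general terminal lists.

**Lemma 5.** *In the setting of Appendix A.3, suppose that the paths of length at most $\ell$ ending at any one vertex have total weight at most $\theta$. Suppose also that $\sum_s\beta_j(s)\le T$ for all $j\le J$. If $L\theta(L\eta+\delta)\le\xi/2\le1/2$, then $\sum_s\mathcal E_j(s)\le\xi T$ and $\sum_sM_{j,s}\le2T$ for all $j\le J$.*

*Proof.* The second bound follows from the first. We prove the first by induction on $j$. For each $i<j$ and each $v$, inequalities (8) and (4) show that the paths of length $j-i$ ending at $v$ contribute at most $\theta(L\eta+\delta)M_{i,v}$ to $\sum_s\mathcal E_j(s)$. Here we use that the prefixes of any fixed suffix $\sigma$ have total weight at most $\theta$. Summing over $i$ and $v$ gives at most $2L\theta(L\eta+\delta)T\le\xi T$. ∎

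**Lemma 6.** *Suppose $W$ has column sums at most one, $c\equiv1$, and $\beta_\ell(v)\le\theta$ for all $v$, with $\theta$ known. Let $\xi\in(0,1)$. After preprocessing in time $m\log m\cdot(L\theta/\xi)^{O(1)}$, any value $\beta_j(s;Y)$ with $j\le\ell$ and $|Y|\le L$ can be computed within $\xi$ in time $\log m\cdot(L\theta/\xi)^{O(1)}$.*

*Proof.* Run the recursion as in Lemma 4, with $\varepsilon=\xi/(3\theta)$. Store the sums $\sum_wW_{yw}M_{i,w}$. For each $i$ and $u$, also store the vertices $w$ with $u\in H_{i,w}$. Since $M_{i,w}\ge1$, inequality (9) shows that there are at most $6L\theta/\eta$ of them.

Consider a query, and assume $s\notin Y$, since otherwise the answer is zero. Use the tables (3) with $\kappa=\xi/(3L^3\theta^2)$. Let $U$ consist of $s$ and the supports of the columns indexed by $Y$. Then $Y\subseteq U$, $|U|\le1+L^2/\kappa$, and

$$\sum_{t\le\ell}W^t(w,y)\le\frac{\xi}{3L\theta^2}\qquad(w\notin U,\ y\in Y). \tag{11}$$

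Among the paths from $s$ of length at most $j$, let $a$ be the total weight of those contained in $U\setminus Y$. Let $\Gamma$ consist of those that end outside $U$ and have all other vertices in $U\setminus Y$. Then

$$\beta_j(s;Y)=a+\sum_{\gamma\in\Gamma}\omega(\gamma)\,\beta_{j-|\gamma|}\big(e(\gamma);Y\cup\gamma^-\big).$$

We make two replacements in this sum. First, replace $Y\cup\gamma^-$ by $\gamma^-$. By (11), the paths from $e(\gamma)$ of length at most $\ell$ that meet $Y$ have weight at most $\xi/(3\theta)$. Since $\Gamma$ has weight at most $\theta$, the change is at most $\xi/3$. Second, replace $\beta_{j-|\gamma|}(e(\gamma);\gamma^-)$ by $\mu_{j-|\gamma|,e(\gamma)}[\gamma^-]$. By (7) and Lemma 4, this change is also at most $\xi/3$.

Call the result $\Psi_j(s)$, and define $\Psi_i(y)$ in the same way for all $y\in U\setminus Y$. After the first replacement, we are summing over a subset of the paths from $y$. Thus $\Psi_i(y)\le\theta+\xi/3\le2\theta$.

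Now $\Psi$ is exactly the quantity (5) for the restriction of $W$ to $U\setminus Y$, with terminal lists

$$c_{i,y}=(\text{unit mass on }\emptyset)+\sum_{w\notin U}W_{yw}\,\mu_{i-1,w},$$

in which every set is intersected with $U\setminus Y$.

These lists can be built without scanning the neighbors of $y$. The stored index gives the $(L\theta/\xi)^{O(1)}$ vertices $w$ for which $H_{i-1,w}$ meets $U$, and these include all of $U$. Every other $w$ contributes only to the empty set. Their combined contribution is obtained by subtraction from the stored sum.

Finally, run the recursion on this small instance. Paths of length at most $\ell$ ending at a given vertex have total weight at most $L$. Lemma 5, with $T=2\theta|U|$ and accuracy $\xi/(3T)$, therefore gives $\Psi_j(s)$ within $\xi/3$. ∎

**Lemma 7.** *Let $S\subseteq V$ and $g(v)=LB_\ell(S\cup\{v\})-LB_\ell(S)$. Suppose $LB_\ell(\{v\})\le\theta$ for all $v\notin S$, with $\theta$ known, and let $\xi\in(0,1)$. In time $m\log m\cdot(L\theta/\xi)^{O(1)}$, one can compute $\hat g\ge0$ such that*

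$$\sum_{v\in C}|\hat g(v)-g(v)|\le\xi\big(|C|+LB_\ell(S)\big)\qquad\text{for every }C\subseteq\bar S.$$

*Proof.* Let $\beta$ refer to $W=B_{\bar S\bar S}$ with unit rewards. Then $g(v)=\beta_\ell(v)-\Phi(v)$, where $\Phi(v)$ is the weight of the $S$-paths of length at most $\ell$ that contain $v$.

Let $\beta'$ and $\mu'$ refer to $W^T$, with rewards $c(v)=\sum_{a\in S}b_{av}$. Splitting a path at $v$ gives

$$\Phi(v)=\sum_\pi\omega(\pi)\,\beta'_{\ell-1-|\pi|}(v;\pi\setminus\{v\}),$$

where $\pi$ ranges over the $W$-paths from $v$ of length at most $\ell-1$. Let $\Phi_1(v)$ be the same sum with $\mu'$ in place of $\beta'$.

Reverse each $\pi$, and group the reversed paths by starting vertex and length. Applying (7) to each group gives $\sum_v|\Phi_1(v)-\Phi(v)|\le L\sum_s\mathcal E'_{\ell-1}(s)$. Lemma 5 applies to $W^T$ with the given $\theta$, $J=\ell-1$, and $T=LB_\ell(S)$. With accuracy $\xi/(2L)$, it makes this error at most $\xi LB_\ell(S)/2$.

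Interchanging sums, with $\beta_{-1}=0$, we have

$$\Phi_1(v)=\sum_{j=0}^{\ell-1}\sum_X\mu'_{\ell-1-j,v}(X)\,\Big(\beta_j(v;X\setminus\{v\})-\beta_{j-1}(v;X\setminus\{v\})\Big).$$

Over all $v$, there are $n(L\theta/\xi)^{O(1)}$ terms, and their masses sum to at most $2L\cdot LB_\ell(S)$. Evaluate each value of $\beta$ within $\xi/(8L)$ using Lemma 6. This adds a total error of at most $\xi LB_\ell(S)/2$.

Evaluate $\beta_\ell(v)$ in the same way, subtract, and replace negative estimates by zero. ∎

### C.3 Proof of Theorem 4

Write $f=LB_\ell$, $f^*=\max_{|A|\le k}f(A)$, and $r_\ell=f^*/k$. Note that $1\le r_\ell\le r$.

**Lemma 8.** *For $\varepsilon\le1/4$, a set $S$ with $|S|\le k$ and $f(S)\ge(1-1/e-8\varepsilon)f^*$ can be found deterministically in time $m\cdot(Lr\log m/\varepsilon)^{O(1)}$.*

*Proof.* **Initial seeds.** Use Theorem 1 to estimate every $f(\{v\})$ with relative error $1/3$. Let $S_0$ consist of the $\lfloor\varepsilon k\rfloor$ vertices with the largest estimates. For $v\notin S_0$, every $u\in S_0$ satisfies $f(\{u\})\ge f(\{v\})/2$. The sets in (1) have at most $L$ elements, so

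$$Lf^*\ge Lf(S_0\cup\{v\})\ge\sum_{u\in S_0\cup\{v\}}f(\{u\})\ge\frac{\varepsilon k}{2}f(\{v\}).$$

Let $\theta$ be $3/2$ times the largest estimate outside $S_0$. Then $\theta\le4Lr/\varepsilon$, and Lemma 7 applies to every $S\supseteq S_0$.

**Rounds.** Let $d=\lceil\log_2n\rceil$, choose a prime $p\in[Ld/\varepsilon,\,4Ld/\varepsilon]$, and put $\xi=\varepsilon^2/p$. Set $b=1$ if $k<p/\varepsilon$, and $b=\lceil k/p\rceil$ otherwise. In the latter case, $k\le bp\le(1+\varepsilon)k$ and $b\le\varepsilon k$.

Starting from $S=S_0$, we perform $t=\lfloor(k-|S_0|)/b\rfloor$ rounds, each adding at most $b$ vertices. In both cases, $t\le p/\varepsilon$ and $tb\ge(1-2\varepsilon)k$. We claim that each round can increase $f$ by at least

$$(1-2\varepsilon)\frac bk\big(f^*-f(S)\big)-4\xi f^*. \tag{12}$$

Begin a round by applying Lemma 7 with accuracy $\xi/3$. The total error on any set of at most $2k$ vertices is then at most $\xi f^*$. By submodularity, some set of at most $k$ vertices has gains summing to at least $f^*-f(S)$. If $k<p/\varepsilon$, adding a maximizer of $\hat g$ therefore achieves (12).

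Otherwise, let $C$ consist of the $bp$ vertices outside $S$ with the largest estimates, padded if necessary with dummy elements of zero gain. Then

$$\sum_{v\in C}g(v)\ge f^*-f(S)-2\xi f^*.$$

Arrange $C$ in $b$ rows and $p$ columns, and label the rows by distinct strings $(a_1,\dots,a_d)\in\{0,1\}^d$. For $x\in\mathbb F_p$, give the element in row $a$ and column $j$ the color $j+\sum_{i=1}^da_ix^i$. Each color class has $b$ elements. Elements in the same row never share a color. Two elements in different rows share a color for at most $d$ values of $x$.

Fix a set $R$ with $|R|\le L$. The number of color classes meeting $R$ is at least $|R\cap C|$ minus the number of equally colored pairs in $R\cap C$. Averaged over $x$, this is at least $(1-Ld/p)|R\cap C|\ge(1-\varepsilon)|R\cap C|$.

Apply this to the sets $R_z$ in (1) that miss $S$. It follows that one of the $p^2$ classes has marginal gain at least

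$$\frac{1-\varepsilon}{p}\sum_{v\in C}g(v)\ge(1-2\varepsilon)\frac bk\sum_{v\in C}g(v).$$

Use Theorem 1 to evaluate $f$ on the union of $S$ with each class, with relative error $\xi$, and keep the best. This loses at most $2\xi f^*$, which proves (12).

Iterating (12) gives

$$f^*-f(S)\le\big(e^{-(1-2\varepsilon)^2}+4t\xi\big)f^*\le(1/e+8\varepsilon)f^*.$$

We made $O(p^3/\varepsilon)$ calls to Theorem 1 and Lemma 7, which gives the stated time. ∎

It remains to choose $\ell$ without knowing $r$. We claim that, for $L\ge44$,

$$r_\ell\ge\min\{r/2,\ L/176\}. \tag{13}$$

Let $k'\ge k$ be the least integer with $OPT_{k'}/k'\le L/44$. It exists because $k'=n$ qualifies. Since $24\ln6<44$, Theorem 3 with budget $k'$ and $\varepsilon=1/2$ gives

$$r_\ell\ge\frac1{k'}\max_{|A|\le k'}f(A)\ge\frac{OPT_{k'}}{2k'}.$$

If $k'=k$, the right side equals $r/2$. Otherwise, minimality gives $OPT_{k'}/k'\ge OPT_{k'-1}/(2(k'-1))>L/88$. This proves (13).

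For $L=44,88,176,\dots$, use Lemma 8 and Theorem 1 with small constant errors to compute $\hat r\in[r_\ell,3r_\ell]$. Stop when $\hat r<L/176$. This happens at the latest when $L>528r$, and (13) then gives $r\le2\hat r\le6r$.

Finally, choose $\ell$ as in Theorem 3, with accuracy $\varepsilon/2$ and with $2\hat r$ in place of $r$. Run Lemma 8 with accuracy $\varepsilon/16$. The output satisfies

$$\mathcal I(S)\ge f(S)\ge\Big(1-\frac1e-\frac\varepsilon2\Big)\Big(1-\frac\varepsilon2\Big)OPT_k\ge\Big(1-\frac1e-\varepsilon\Big)OPT_k.$$

Every value of $L$ used is $O((r/\varepsilon)\log(3/\varepsilon))$, so the total time is as claimed. ∎

## References

[1] E. Abbe, S. Kulkarni, and E. J. Lee. Nonbacktracking bounds on the influence in independent cascade models. *NIPS*, 2017.

[2] N. Alon and S. Gutner. Balanced families of perfect hash functions and their applications. *ACM Transactions on Algorithms*, 2010.

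[3] A. Björklund, D. Lokshtanov, S. Saurabh, and M. Zehavi. Approximate counting of $k$-paths: Deterministic and in polynomial space. *ICALP*, 2019.

[4] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[5] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 1996.

[6] W. Chen, Y. Yuan, and L. Zhang. Scalable influence maximization in social networks under the linear threshold model. *ICDM*, 2010.

[7] Y. Chen, M. Welling, and A. Smola. Super-samples from kernel herding. *UAI*, 2010.

[8] D. Eckles, H. Esfandiari, E. Mossel, and M. A. Rahimian. Seeding with costly network information. arXiv:1905.04325.

[9] A. Goyal, W. Lu, and L. V. S. Lakshmanan. SIMPATH: An efficient algorithm for influence maximization under the linear threshold model. *ICDM*, 2011.

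[10] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[11] J. Khim, V. Jog, and P.-L. Loh. Computing and maximizing influence in linear threshold and triggering models. *NIPS*, 2016.

[12] T. Koana. Approximate counting of $k$-paths in $O^*(2^k)$ time. arXiv:2609.26246, 2026.

[13] R. Lemonnier, K. Scaman, and N. Vayatis. Tight bounds for influence in diffusion networks and application to bond percolation and epidemiology. *NIPS*, 2014.

[14] D. Lokshtanov, S. Saurabh, and M. Zehavi. Efficient computation of representative weight functions with applications to parameterized counting. *SODA*, 2021.

[15] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 1978.

[16] F. Panolan, S. Saurabh, M. Zehavi, and J. Xue. Counting paths and trees via exterior algebra. arXiv:2609.14682, 2026.

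[17] G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. arXiv:1907.13301.

[18] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[19] Y. Yin and X. Zhang. Deterministic approximate counting beyond bounded degree. arXiv:2611.41741, 2026.

[20] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.
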